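# Locally private estimation on Sobolev–Laguerre balls under multiplicative censoring: the return of a withdrawn rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multiplicative censoring model with $\beta(1,k)$ noise, lower bounds of order $n^{-s/(s+2k+1)}$, up to logarithms, were published for $k=0,1$ on Sobolev–Laguerre balls and then withdrawn. We show that this exponent belongs to another problem: estimation under local $\alpha$-differential privacy. Put $N=n\sinh^2(\alpha/2)$. For $\alpha\le1$, the private minimax $\mathbb L^2$-risk has exact order $N^{-s/(s+2k+1)}$ if $k\ge1$ and $s\ge1$. The order is $N^{-s/(2s+2k)}$ if $k\ge1$ and $0<s<1$, and $(\log N/N)^{s/(s+1)}$ for direct observations. For $s>2k$ and every $\alpha>0$, the risk is of the order of this rate plus the corrected rate $n^{-2s/(2s+2k+1)}$. For $\alpha\le1$, non-interactive adaptation to $s\ge1$ is free when $k\ge1$, whereas for direct observations it costs exactly one more logarithm.

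## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. nonnegative variables with density $f\in\mathbb L^2(\mathbb R^+)$. Let $Y_i=X_iU_i$, where the $U_i$ are i.i.d., independent of the $X_i$, with $\beta(1,k)$ law for a known integer $k\ge1$. The value $k=0$ stands for $Y_i=X_i$. Write $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$ for the Laguerre basis, $a_j=\langle f,\varphi_j\rangle$, and $f_m$ for the projection of $f$ on $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$. For $s,D>0$, let $\mathcal F_s(D)$ be the set of densities with $|f|_s^2=\sum_jj^sa_j^2\le D$.

Belomestny, Comte and Genon-Catalot [3] bounded the variance of the Laguerre projection estimator by $Cm^{2k+1}/n$, which gives the rate $n^{-s/(s+2k+1)}$. For $k=0,1$ they stated lower bounds matching it up to logarithms. Their correction [4] withdraws these lower bounds: under moment conditions the variance is only $O(m^{k+1/2}/n)$ for $k=0,1$ (see [10]), and the rate becomes $n^{-2s/(2s+2k+1)}$.

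We ask whether the withdrawn rate is nevertheless the minimax rate of a natural problem, with the same model, class and loss. For $k\ge1$ and $s\ge1$ it is, as soon as the $Y_i$ must be kept private.

Individual $i$ releases only $Z_i\sim Q_i(\cdot\mid Y_i,Z_1,\dots,Z_{i-1})$, with values in a standard Borel space. The mechanism $(Q_i)$ is *$\alpha$-private* if
$$Q_i(B\mid y,z)\le e^\alpha Q_i(B\mid y',z)\quad\text{for all }i,B,y,y',z.$$
It is *non-interactive* if $Q_i$ does not depend on the past $z$. Let $\mathcal R_{n,\alpha}$ be the infimum of $\sup_{f\in\mathcal F_s(D)}\mathbb E\|\hat f-f\|^2$ over all $\alpha$-private mechanisms and all estimators based on the $Z_i$. Set $N=n\sinh^2(\alpha/2)$, assume $N\ge3$ throughout, and define
$$
r_{k,s}(N)=\begin{cases}(\log N/N)^{s/(s+1)},&k=0,\\ N^{-s/(s+2k+1)},&k\ge1,\ s\ge1,\\ N^{-s/(2s+2k)},&k\ge1,\ s<1.\end{cases}
$$
We prove, without moment or support assumptions, that
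$$\mathcal R_{n,\alpha}\asymp r_{k,s}(N)\ \text{ if }\alpha\le1,\qquad \mathcal R_{n,\alpha}\asymp r_{k,s}(N)+n^{-2s/(2s+2k+1)}\ \text{ if }s>2k.$$

The closest private results concern direct observations on a compact interval. There the rate is $(n\alpha^2)^{-s/(s+1)}$ for bounded $\alpha$, on Sobolev balls (Duchi, Jordan and Wainwright [12]) and on Besov balls with $p\ge2$ (Butucea *et al.* [8]). Cai, Chakraborty and Vuursteen [9] show that non-interactive adaptation then costs a logarithm. Multiplicative noise is studied without privacy, for other classes and losses, in [5, 7]. We know of no private minimax rates for Sobolev–Laguerre balls or for multiplicative censoring. The picture differs from the compact one in three ways:

- For $k=0$, the rate contains a logarithm even when $s$ is known, although the non-private rate is the classical one.
- For $k\ge1$, the rate is determined far out in the tail, and it has an elbow at $s=1$.
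- For $k\ge1$, $s\ge1$ and $\alpha\le1$, a single non-interactive mechanism is optimal for all $s$ at once.

Upper bounds are given in Section 2, lower bounds in Section 3, and proofs in Section 4. Constants never depend on $n$, $\alpha$, $m$ or $f$.

## 2. Private upper bounds

As in [3], we use the operator $Tt(y)=(y^kt(y))^{(k)}/k!$, that is, $T=\prod_{i=1}^k(1+y\partial/i)$. By Taylor's formula, if $t$ is $C^k$ and $Tt$ is bounded, then
$$\mathbb E[Tt(Y_1)]=\langle t,f\rangle.\tag{2.1}$$

### 2.1. Known regularity

Fix an integer $d>\max(k,s/2)$. For an integer $m\ge1$, put $x_l=l^2/m$ and $I_l=[x_l,x_{l+1})$. Let $\Sigma_m$ be the space of $C^{d-1}$ functions that are polynomials of degree at most $2d-1$ on each $I_l$ and vanish beyond $x_{2m}=4m$. Splines on uniform grids are used for private estimation in [17].

The mechanism $Q^{(m)}$ uses labels $c=(l,j)$, with $0\le l<2m$ and $0\le j<2d$. If $Y\in I_l$ with $l<2m$, draw $j$ from the binomial law with parameters $2d-1$ and $(Y-x_l)/|I_l|$, and set $J=(l,j)$. If $Y\ge4m$, no label is drawn. Then release independent bits $Z_c$, equal to $1$ with probability $1/2$ if $c=J$ and with probability $q=1/(1+e^\alpha)$ otherwise.

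This last step is the optimized unary encoding of Wang *et al.* [19]. It is $\alpha$-private, because every likelihood ratio with respect to "no label" lies in $[1/(2(1-q)),1/(2q)]$.

For $t\in\Sigma_m$, let $\beta_{(l,j)}(t)$ be the coefficients of $Tt|_{I_l}$ in the Bernstein basis of degree $2d-1$ on $I_l$. Set
$$\hat P(t)=\frac1n\sum_{i=1}^n\sum_c\beta_c(t)\,\frac{Z_{ic}-q}{1/2-q}.$$
Define $\hat f_m\in\Sigma_m$ by $\langle\hat f_m,t\rangle=\hat P(t)$ for all $t\in\Sigma_m$. Put $V_0(m)=m\log(2m)$, and $V_k(m)=m^{2k+1}$ for $k\ge1$.

**Proposition 2.1.** *Let $f\in\mathcal F_s(D)$. If $\alpha\le1$, then $\mathbb E\|\hat f_m-f\|^2\lesssim m^{-s}+V_k(m)/N$. If $s>2k$, then for every $\alpha>0$,*
$$\mathbb E\|\hat f_m-f\|^2\lesssim m^{-s}+\frac{V_k(m)}N+\frac{m^{k+1/2}}n .$$

Thus the variance terms of [3] and of [4] both appear. Let $m_{\rm opt}=\lfloor N^{1/(s+2k+1)}\rfloor$ if $k\ge1$, and $m_{\rm opt}=\lfloor(N/\log N)^{1/(s+1)}\rfloor$ if $k=0$. In the first bound, $m=m_{\rm opt}$ gives $r_{k,s}(N)$ unless $k\ge1$ and $s<1$. In the second, $m=m_{\rm opt}\wedge\lfloor n^{2/(2s+2k+1)}\rfloor$ gives $r_{k,s}(N)+n^{-2s/(2s+2k+1)}$.

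For $k\ge1$ and $s<1$ we exploit the positivity of $f$, in the spirit of tree-structured thresholding [2]. Let $\rho$ be the distribution function of the $\beta(d,d)$ law. For integers $1\le w\le l\le m$, define $t_{l,w}\in\Sigma_m$ by
$$t_{l,w}(x)=\rho\Big(\frac{x-x_{l-w}}{x_l-x_{l-w}}\Big)\ \text{ for }x\le x_l,\qquad t_{l,w}(x)=\rho\Big(\frac{x_{l+w}-x}{x_{l+w}-x_l}\Big)\ \text{ for }x\ge x_l .$$
With $\sigma_l=l^k/\sqrt N$, and $w$ ranging over the powers of two in $[1,l]$, set
$$\hat p_l=\Big(\min_w\hat P(t_{l,w})-2\sigma_l\Big)_+,\qquad \check f_m=\sum_{l=1}^m\frac m{2l}\,\hat p_l\,\mathbf 1_{I_{l-1}}.$$

**Proposition 2.2.** *If $k\ge1$, $0<s<1$, $\alpha\le1$ and $f\in\mathcal F_s(D)$, then*
$$\mathbb E\|\check f_m-f\|^2\lesssim m^{-s}+\frac{m^k}{\sqrt N}+\frac{m^{2k}}N .$$

The choice $m=\lfloor N^{1/(2s+2k)}\rfloor$ gives $r_{k,s}(N)$, with no logarithmic loss.

### 2.2. Unknown regularity

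We use a Goldenshluger–Lepski rule [13]. Given estimators $(\tilde f_m)_{m\in\mathcal M}$ and nondecreasing numbers $v_m$, set
$$G(m)=\max_{m'\in\mathcal M,\,m'\ge m}\big(\|\tilde f_{m'}-\tilde f_m\|-2\sqrt{v_{m'}}\big)_+,\qquad \hat m\in\arg\min_{m\in\mathcal M}\{G(m)+2\sqrt{v_m}\}.\tag{2.2}$$

Let first $k\ge1$. Individual $i$ draws $\Theta_i$ uniformly on $(0,\pi/2)$ and releases it together with a sign $B_i\in\{-1,1\}$ such that
$$\mathbb E[B_i\mid Y_i,\Theta_i]=\tanh(\alpha/2)\cos(Y_i\cot\Theta_i).$$
This is randomized response applied to a random Fourier feature [16]; see [15] for another one-bit release with a public random direction. The mechanism is $\alpha$-private and does not depend on $n,k,s,D$.

Define a linear map $\mathcal D$ on $\bigcup_mS_m$ by $\mathcal D\varphi_j(\theta)=\sqrt2\sin((2j+1)\theta)/\sin\theta$. The private Laguerre projection estimator is
$$\hat f^L_m=\sum_{j<m}\hat a_j\varphi_j,\qquad \hat a_j=\frac{\coth(\alpha/2)}n\sum_{i=1}^nB_i\,(\mathcal DT\varphi_j)(\Theta_i).$$

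**Proposition 2.3.** *Let $k\ge1$ and $\alpha\le1$. Apply (2.2) to $(\hat f^L_m)_{1\le m\le n}$ with $v_m=\kappa m^{2k+1}/N$, where $\kappa=\kappa(k)$ is large enough. For every density $f\in\mathbb L^2(\mathbb R^+)$,*
$$\mathbb E\|\hat f^L_{\hat m}-f\|^2\le C(k)\min_{1\le m\le n}\Big(\|f-f_m\|^2+\frac{m^{2k+1}}N\Big).$$

Hence $\hat f^L_{\hat m}$ attains $r_{k,s}(N)$ simultaneously for all $s\ge1$ and $D>0$.

Let now $k=0$. Fix $0<s_1<s_2$ and $d>s_2/2$, and let $\mathcal M$ be the set of powers of two in $[1,N]$. Form $|\mathcal M|$ disjoint groups of $n_1=\lfloor n/|\mathcal M|\rfloor$ individuals. Group $m$ uses $Q^{(m)}$ and provides $\hat f_m$. Put $N_1=n_1\sinh^2(\alpha/2)\asymp N/\log N$.

**Proposition 2.4.** *Let $k=0$ and $\alpha\le1$. Apply (2.2) with $v_m=\kappa V_0(m)/N_1$, where $\kappa=\kappa(d)$ is large enough. Uniformly over $s\in[s_1,s_2]$ and $f\in\mathcal F_s(D)$,*
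$$\mathbb E\|\hat f_{\hat m}-f\|^2\lesssim(\log^2N/N)^{s/(s+1)}.$$

## 3. Lower bounds

### 3.1. Why does the withdrawn rate return?

Informally, the $l$-th cell enters the variance with weight $ml^{2k-1}$. Sampling noise *averages* these weights under the law of $Y_1$, which gives the order $m^{k+1/2}$ found in [4]. Privacy noise does not decrease where observations are rare, so it *adds* the weights, which gives $V_k(m)$.

For $k\ge1$, the cells of a fixed bounded interval contribute only $O(m^{k+1})$ to this sum. The order $m^{2k+1}$ comes from $x\asymp m$. Different values of $m$ therefore involve different regions and do not compete for the privacy budget.

For $k=0$, all dyadic scales of $x$ between $1/m$ and $m$ contribute equally, which produces a logarithm. Different values of $m$ now share these scales, which produces a second one.

### 3.2. Matching lower bounds

**Theorem 3.1.** *For every integer $k\ge0$ and all $s,D,\alpha>0$ with $N\ge3$,*
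$$\mathcal R_{n,\alpha}\gtrsim r_{k,s}(N)+n^{-2s/(2s+2k+1)}.$$
*Consequently, $\mathcal R_{n,\alpha}\asymp r_{k,s}(N)$ if $\alpha\le1$. If $s>2k$, the displayed bound is the exact order for every $\alpha$. In both cases the order is attained by a non-interactive mechanism.*

For $s>2k$, the corrected rate is thus attainable if and only if $e^\alpha\gtrsim n^{(2k+1)/(2s+2k+1)}$, with an extra factor $\log n$ on the right when $k=0$.

**Theorem 3.2.** *Let $k=0$, $D>0$ and $0<s_1<s_2$, and let $N$ be large enough. For every non-interactive $\alpha$-private mechanism and every estimator $\hat f$,*
$$\sup_{s\in[s_1,s_2]}\ \sup_{f\in\mathcal F_s(D)}\Big(\frac N{\log^2N}\Big)^{s/(s+1)}\mathbb E\|\hat f-f\|^2\gtrsim1 .$$

So Proposition 2.4 is sharp. We do not determine the risk when $s\le2k$ and $\alpha\to\infty$, nor the cost of adaptation when $k\ge1$ and $s<1$.

## 4. Proofs

### 4.1. Approximation

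Let $A=-\partial x\partial+x$. We use the classical relations $|\varphi_j|\le\sqrt2$, $A\varphi_j=(2j+1)\varphi_j$, $\varphi_j'=-\varphi_j-2\sum_{i<j}\varphi_i$, and
$$2x\varphi_j=-(j+1)\varphi_{j+1}+(2j+1)\varphi_j-j\varphi_{j-1},\qquad 2x\varphi_j'=(j+1)\varphi_{j+1}-\varphi_j-j\varphi_{j-1}.$$
They show that $x$, $\partial$, $x\partial$ and $x\partial^2=x-\partial-A$ map $S_M$ into $S_{M+1}$ with norm $O(M)$. Moreover $x^d\partial^{2d}=(x\partial^2+(1-d)\partial)^d$, as one checks on monomials. Hence, for $t\in S_M$,
$$\|x^dt\|+\|x^dt^{(2d)}\|\lesssim M^d\|t\|,\qquad\|t^{(2d)}\|\lesssim M^{2d}\|t\|,\qquad\int x(t'^2+t^2)=\langle At,t\rangle\le2M\|t\|^2.\tag{4.1}$$

**Lemma 4.1.** *Let $f\in\mathcal F_s(D)$, and define $\Pi_mh=\sum_{l=1}^m\frac m{2l}\langle h,t_{l,1}\rangle\mathbf 1_{I_{l-1}}$.*

*(i) $\mathrm{dist}(f,\Sigma_m)\lesssim m^{-s/2}$.*

*(ii) If $s<1$, then $\|f-\Pi_mf\|\lesssim m^{-s/2}$.*

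*(iii) If $s>2k$, then $\mathbb EX_1^{k-1/2}\lesssim1$.*

**Proof of Lemma 4.1.** Suppose a seminorm $e$ satisfies $e(h)\lesssim\|h\|$ on $\mathbb L^2$, and $e(t)\lesssim(M/m)^\gamma\|t\|$ on $S_M$ for all $M\le m$, where $\gamma>s/2$. Split $f$ into $f_1$, the blocks $f_{2^{i+1}\wedge m}-f_{2^i}$ with $2^i<m$, and $f-f_m$. Their norms are at most $\sqrt2$, $\sqrt D2^{-is/2}$ and $\sqrt Dm^{-s/2}$, so $e(f)\lesssim m^{-s/2}$. We apply this twice, with $t\in S_M$ and $M\le m$.

(i) Let $t^*$ be the piecewise polynomial of degree at most $2d-1$ that matches $t,\dots,t^{(d-1)}$ at every $x_l$. By Rolle's theorem, each derivative of $t-t^*$ of order less than $2d$ has a zero in each closed cell. Hence
$$\|t-t^*\|_{\mathbb L^2(I_l)}\le|I_l|^{2d}\|t^{(2d)}\|_{\mathbb L^2(I_l)}.$$
We have $|I_0|=1/m$, and $|I_l|^2\le9x/m$ on $I_l$ for $l\ge1$. So (4.1) gives $\|t-t^*\|\lesssim(M/m)^d\|t\|$.

Replacing the interpolation data by zero at the knots $x_l$ with $l\ge2m$ yields $t^{**}\in\Sigma_m$. It equals $t^*$ on $[0,x_{2m-1}]\supset[0,m]$. On $I_{2m-1}$ its norm is at most a constant times that of $t^*$, by finite dimension and affine invariance. Therefore
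$$\|t^*-t^{**}\|\lesssim\|t^*\mathbf 1_{x\ge m}\|\le\|t-t^*\|+m^{-d}\|x^dt\|\lesssim(M/m)^d\|t\|.$$
Take $e=\mathrm{dist}(\cdot,\Sigma_m)$ and $\gamma=d$.

(ii) Since $\int t_{l,1}=2l/m$, the value of $\Pi_mh$ on $I_{l-1}$ is a weighted mean of $h$ over $[x_{l-1},x_{l+1}]$. By Jensen's inequality, $\Pi_m$ is bounded on $\mathbb L^2$ uniformly in $m$. Also,
$$\|t-\Pi_mt\|^2\le\sum_{l=1}^m\Big(\frac{4l}m\Big)^2\int_{x_{l-1}}^{x_{l+1}}t'^2+\int_m^\infty t^2\lesssim\frac{\|t'\|^2}{m^2}+\frac1m\int x(t'^2+t^2)\lesssim\frac Mm\|t\|^2.$$
Take $e(h)=\|h-\Pi_mh\|$ and $\gamma=1/2$.

(iii) Elements of $\Sigma_M$ vanish beyond $4M$. By (i) and Cauchy–Schwarz, $\mathbb P(4M\le X_1\le8M)\lesssim M^{(1-s)/2}$. Summing over dyadic $M$ settles the case $k\ge1$. For $k=0$, put $s'=s\wedge\frac12$. Then
$$\mathbb P(X_1\le1/M)\le\frac{\sqrt2}M\sum_{j<M}|a_j|+\frac{\|f-f_M\|}{\sqrt M}\lesssim M^{-(1+s')/2},$$
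and we sum over dyadic $M$ again. □

### 4.2. Proofs of Propositions 2.1 and 2.2

Let $W_c=(Z_c-q)/(1/2-q)$. Given $J$, the $W_c$ are independent, with mean $\mathbf 1_{c=J}$ and variance $\sinh^{-2}(\alpha/2)+\mathbf 1_{c=J}$. Set $\beta_J=0$ when there is no label. The Bernstein polynomials are the binomial probabilities, so $\mathbb E[\beta_J(t)\mid Y]=Tt(Y)$. By (2.1), $\hat P(t)$ is unbiased for $\langle t,f\rangle$. With $|\beta(t)|^2=\sum_c\beta_c(t)^2$,
$$\mathrm{Var}\,\hat P(t)\le\frac2n\,\mathbb E\beta_J(t)^2+\frac{|\beta(t)|^2}N.\tag{4.2}$$
Apply Hoeffding's lemma to the bits given $J$, and then to $\beta_J(t)\in[-|\beta(t)|,|\beta(t)|]$. For $\alpha\le1$ and $t\in\Sigma_m$ this gives
$$\mathbb E\exp\big(\hat P(t)-\langle t,f\rangle\big)\le\exp\Big(\frac{(\coth^2(\alpha/2)+1)|\beta(t)|^2}{2n}\Big)\le\exp\Big(\frac{|\beta(t)|^2}N\Big).\tag{4.3}$$
Finally, $|I_l|=(2l+1)/m$ and $x_{l+1}\le(l+1)|I_l|$. Equivalence of norms on polynomials of degree less than $2d$ yields
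$$\beta_{(l,j)}(t)^2\lesssim\sup_{I_l}|Tt|^2\lesssim m(l+1)^{2k-1}\|t\|^2_{\mathbb L^2(I_l)}.\tag{4.4}$$

**Proof of Proposition 2.1.** The mean of $\hat f_m$ is the projection of $f$ on $\Sigma_m$, so Lemma 4.1(i) bounds the bias. For an orthonormal basis $(e_\iota)$ of $\Sigma_m$ and $c=(l,j)$, (4.4) gives
$$\sum_\iota\beta_c(e_\iota)^2=\sup_{t\in\Sigma_m,\,\|t\|=1}\beta_c(t)^2\lesssim m(l+1)^{2k-1}.$$
By (4.2), the integrated variance is at most a constant times
$$\frac mn\,\mathbb E\Big[\big(\lfloor\sqrt{mY_1}\rfloor+1\big)^{2k-1}\mathbf 1_{Y_1<4m}\Big]+\frac mN\sum_{l=1}^{2m}l^{2k-1}.$$
The second term is of order $V_k(m)/N$. If $\alpha\le1$, it dominates the first, because $N\le n$. If $s>2k$, the first is $O(m^{k+1/2}/n)$ by Lemma 4.1(iii), since $Y_1\le X_1$, with equality when $k=0$. □

**Proof of Proposition 2.2.** Put $p_{l,w}=\langle t_{l,w},f\rangle$, $p_l=p_{l,1}$ and $\xi_w=\hat P(t_{l,w})-p_{l,w}$. As $f$ is a density,
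$$p_{l,w}\ge p_l\ge0,\qquad\sum_{l=w}^mp_{l,w}\le2w.$$
The function $t_{l,w}$ is supported by $2w$ cells inside $[0,4l^2/m]$, and both of its ramps have length at least $wl/m$. Hence $|Tt_{l,w}|\lesssim(l/w)^k$ and $|\beta(t_{l,w})|^2\lesssim l^{2k}w^{1-2k}\le l^{2k}/w$. By (4.3), applied to all multiples of $t_{l,w}$,
$$\mathbb E\xi_w^2\lesssim\sigma_l^2/w,\qquad\mathbb E\xi_w^6\lesssim\sigma_l^6/w^3.$$

We have two bounds for the error. First, $|\hat p_l-p_l|\le2\sigma_l+\max_w|\xi_w|$. Since $w$ is dyadic, this gives
$$\mathbb E(\hat p_l-p_l)^2\lesssim\sigma_l^2.\tag{4.5}$$
Second, if $p_{l,w}\le\sigma_l$, then $0\le\hat p_l\le(\xi_w-\sigma_l)_+\le|\xi_w|^3/\sigma_l^2$ and $p_l^2\le\sigma_lp_l$. In that case
$$\mathbb E(\hat p_l-p_l)^2\lesssim\sigma_lp_l+\sigma_l^2w^{-3}.\tag{4.6}$$

If $p_l>\sigma_l$, use (4.5). Otherwise use (4.6) with the largest dyadic $w\le l$ such that $p_{l,w}\le\sigma_l$. For this $w$, either $2w>l$ or $\sigma_l<p_{l,2w}$. In all cases,
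$$\mathbb E(\hat p_l-p_l)^2\lesssim\sigma_l\sum_ww^{-3}p_{l,w}+\sigma_l^2l^{-3}.$$
Since $m\sigma_l/l\le m^k/\sqrt N$,
$$\mathbb E\|\check f_m-\Pi_mf\|^2\le\sum_{l=1}^m\frac ml\,\mathbb E(\hat p_l-p_l)^2\lesssim\frac{m^k}{\sqrt N}\sum_ww^{-2}+\frac mN\sum_{l=1}^ml^{2k-4}\lesssim\frac{m^k}{\sqrt N}+\frac{m^{2k}}N.$$
Lemma 4.1(ii) concludes the proof. □

### 4.3. Proofs of Propositions 2.3 and 2.4

In the setting of (2.2), put
$$b_m=\max_{m'\ge m}\|\mathbb E\tilde f_{m'}-f\|,\qquad\zeta=\max_m\big(\|\tilde f_m-\mathbb E\tilde f_m\|-\sqrt{v_m}\big)_+.$$
Then $G(m)\le2b_m+2\zeta$. By the definition of $\hat m$,
$$\|\tilde f_{\hat m}-\tilde f_m\|\le G(m\wedge\hat m)+2\sqrt{v_{m\vee\hat m}}\le2G(m)+4\sqrt{v_m}.$$
Therefore
$$\|\tilde f_{\hat m}-f\|\le5(b_m+\sqrt{v_m}+\zeta)\quad\text{for all }m\in\mathcal M.\tag{4.7}$$

**Proof of Proposition 2.3.** The Laplace transform of $\varphi_j$ is $\sqrt2(z-1)^j/(z+1)^{j+1}$. Its real part at $z=i\cot\theta$ is $\sqrt2\sin\theta\,\sin((2j+1)\theta)$. Inverting the cosine transform gives
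$$\varphi_j(y)=\mathbb E\big[\mathcal D\varphi_j(\Theta_1)\cos(y\cot\Theta_1)\big],\qquad y\ge0.$$
Together with (2.1), this shows that $\mathbb E\hat f^L_m=f_m$.

Next, $\mathcal D\varphi_j=\sqrt2\,(1+2\sum_{i=1}^j\cos2i\theta)$, so $\mathbb E[\mathcal D\varphi_j(\Theta_1)^2]=2(2j+1)$. The recurrence for $x\varphi_j'$ gives
$$\mathcal D(1+y\partial)\varphi_j=\sqrt2\big((j+1)\cos(2(j+1)\theta)+j\cos(2j\theta)\big)+\mathcal D\varphi_j.$$
Use orthogonality of the cosines for the first two terms and Cauchy–Schwarz for the last. It follows that $\mathcal D(1+y\partial)$ has norm $O(M)$ from $S_M$ to $\mathbb L^2(\mathbb P_{\Theta_1})$. The other factors of $T$ map $S_m$ into $S_{m+k-1}$ with norm $O(m^{k-1})$. Thus, for $t\in S_m$ with $\|t\|=1$,
$$\mathbb E[\mathcal DTt(\Theta_1)^2]\lesssim m^{2k},\qquad\|\mathcal DTt\|_\infty^2\lesssim m^{2k+1}.$$
The second bound follows from the first, because $\mathcal DTt$ is a combination of the $\cos2j\theta$ with $j<m+k$.

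We use Talagrand's inequality in the form of Bousquet [6]. Let $\bar\xi$ be the mean of $n$ i.i.d. centred vectors of norm at most $b$, with variance at most $v$ in every unit direction. Then, with probability at least $1-e^{-x}$,
$$\|\bar\xi\|\le2\mathbb E\|\bar\xi\|+\sqrt{2vx/n}+4bx/(3n).$$
For $\bar\xi=\hat f_m^L-f_m$ we have $v/n\lesssim m^{2k}/N$, $b^2/n\lesssim m^{2k+1}/N$ and $(\mathbb E\|\bar\xi\|)^2\le mv/n$. Since $m\le n$,
$$\mathbb P\big(\|\hat f_m^L-f_m\|>CN^{-1/2}m^k(\sqrt m+x)\big)\le e^{-x}.$$
Take $x=\sqrt m+y$ and $\kappa\ge4C^2$, and integrate over $y\ge0$. This gives
$$\mathbb E\zeta^2\lesssim N^{-1}\sum_mm^{2k}e^{-\sqrt m}\lesssim N^{-1}.$$
Apply (4.7), with $b_m=\|f-f_m\|$. □

**Proof of Proposition 2.4.** Let $\xi=\hat f_m-\mathbb E\hat f_m$. By (4.4), the quadratic form $|\beta(t)|^2$ on $\Sigma_m$ has largest eigenvalue $O(m)$ and trace $O(V_0(m))$. We linearize as in [14]. Let $\Gamma$ be an independent standard Gaussian element of $\Sigma_m$, and let $\lambda=cN_1/m$ with $c$ small. By (4.3),
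$$\mathbb Ee^{\lambda\|\xi\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle\Gamma,\xi\rangle}\le\mathbb Ee^{2\lambda|\beta(\Gamma)|^2/N_1}\le(2m)^C.$$
So for $\kappa$ large,
$$\mathbb E(\|\xi\|^2-v_m)_+\le\lambda^{-1}(2m)^{C-c\kappa}\lesssim1/(mN_1).$$
Summing over dyadic $m$ gives $\mathbb E\zeta^2\lesssim1/N_1$. By (4.7) and Lemma 4.1(i), the risk is at most a constant times $m^{-s}+V_0(m)/N_1$ for every $m\in\mathcal M$. Choose $m\asymp(N/\log^2N)^{1/(s+1)}$. □

### 4.4. Proofs of Theorems 3.1 and 3.2

The first lemma is a version of the contraction inequalities of [12] and [1].

**Lemma 4.2.** *For every $\alpha$-private kernel $Q$, there are a measure $\nu$ and functions $0\le\gamma_z\le1$ such that $\int\gamma_z(y)\nu(dz)\le4\sinh^2(\alpha/2)$ for a.e. $y$, and, for all densities $g,g'$ of the input,*
$$\mathrm{KL}(Qg,Qg')\le\mathcal I_Q(g-g'):=\int\langle\gamma_z,g-g'\rangle^2\,\nu(dz)\le4\sinh^2(\alpha/2)\|g-g'\|_1^2.$$

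**Proof of Lemma 4.2.** Let $q(z\mid y)$ be a density of $Q$ with respect to a dominating measure $\mu$, and let $q_*(z)=\operatorname{ess\,inf}_yq(z\mid y)$. By privacy,
$$q(z\mid y)=q_*(z)\big(1+(e^\alpha-1)\gamma_z(y)\big)\quad\text{a.e., with }0\le\gamma_z\le1.$$
Integrating in $z$ gives $\int q_*d\mu\ge e^{-\alpha}$, and then $(e^\alpha-1)\int\gamma_z(y)q_*d\mu\le1-e^{-\alpha}$. Take $d\nu=(e^\alpha-1)^2q_*d\mu$. Output densities are at least $q_*$, so $\mathrm{KL}\le\chi^2\le\mathcal I_Q(g-g')$. The last inequality follows from $\langle\gamma_z,h\rangle^2\le\|h\|_1\langle\gamma_z,|h|\rangle$. □

By the chain rule, for any $\alpha$-private mechanism, the laws of $(Z_1,\dots,Z_n)$ under $g$ and $g'$ satisfy
$$\mathrm{KL}\le4N\|g-g'\|_1^2.\tag{4.8}$$
For a non-interactive mechanism we also have $\mathrm{KL}\le\mathcal I(g-g')$, where $\mathcal I=\sum_i\mathcal I_{Q_i}$.

We now build the hypotheses. Fix an integer $p\ge s/2$ (for Theorem 3.2, $p\ge s_2/2$). Take a Daubechies wavelet [11] of class $C^{2p+k}$, shift it by an integer so that its support lies in some interval $(0,2^a)$, and compress it by $2^a$. The resulting function $\psi$ has compact support in $(0,1)$ and zero integral. The functions $\psi(2^i\cdot-l)$, $(i,l)\in\mathbb Z^2$, are orthogonal.

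For $1\le l\le2m$, put $u=\sqrt{mx}$ and
$$g_{m,l}(x)=\frac m{2u}\psi(u-l),\qquad h_l(x)=\frac{(-x)^k}{k!}\,g_{m,l}^{(k)}(x).$$
These functions are supported in $I_l$ and have zero integral. Moreover $\|g_{m,l}\|_1=\|\psi\|_1$ and $\|g_{m,l}\|^2\lesssim m/l$.

The density of $Y_1$ is $\mathcal Kf(y)=k\int_y^\infty(x-y)^{k-1}x^{-k}f(x)\,dx$, with $\mathcal Kf=f$ if $k=0$. By Taylor's formula, $\mathcal Kh_l=g_{m,l}$.

Since $x^k\partial_x^k=\prod_{i=0}^{k-1}(\frac12u\partial_u-i)$, we can write $h_l=ml^{k-1}H_l(u-l)$. The functions $H_l$ do not depend on $m$, are supported in $\mathrm{supp}\,\psi$ and are bounded in $C^{2p}$. None of them is zero, and they converge uniformly to a nonzero multiple of $\psi^{(k)}$ as $l\to\infty$. Hence
$$\|h_l\|^2\asymp ml^{2k-1}.$$
Choose $H\in C_c^\infty(0,1)$ with $H\ge\sup_l|H_l|$, and put $\bar h_l=ml^{k-1}H(u-l)$. Then $\bar h_l\ge|h_l|$ and $\int\bar h_l\lesssim l^k$.

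For $\Lambda\subset\{1,\dots,2m\}$, $\delta>0$ and $\theta\in\{0,1\}^\Lambda$, define
$$f_\theta(x)=\Big(1-\delta\sum_{l\in\Lambda}\int\bar h_l\Big)e^{-x}+\delta\sum_{l\in\Lambda}\big(\bar h_l(x)+\theta_lh_l(x)\big),\qquad V=m\sum_{l\in\Lambda}l^{2k-1}.$$
Call $\theta,\theta'$ *neighbours* if they differ in one coordinate $l$. In that case $\mathcal Kf_\theta-\mathcal Kf_{\theta'}=\pm\delta g_{m,l}$.

**Lemma 4.3.** *There is $c_0=c_0(k,p,D)>0$ with the following property. If*
$$\delta\sum_{l\in\Lambda}l^k\le c_0,\qquad\delta^2m^sV\le c_0,\tag{4.9}$$
*then $f_\theta\in\mathcal F_s(D)$ and $f_\theta\ge e^{-x}/2$ for all $\theta$. If in addition the laws of $(Z_1,\dots,Z_n)$ under neighbours have Kullback divergence at most $1$, then every estimator satisfies $\max_\theta\mathbb E_\theta\|\hat f-f_\theta\|^2\gtrsim\delta^2V$.*

**Proof of Lemma 4.3.** For $c_0$ small, the first condition makes $f_\theta$ a density bounded below by $e^{-x}/2$. Let $h=\delta\sum_{l\in\Lambda}(\bar h_l+\theta_lh_l)$. As $e^{-x}$ is a multiple of $\varphi_0$, we have $|f_\theta|_s=|h|_s$. In the variable $u$,
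$$A/m=-\tfrac14(\partial_u^2+u^{-1}\partial_u)+(u/m)^2.$$
The coefficients of this operator, and each of their derivatives, are bounded on $[1,3m]$ uniformly in $m$. The bumps have disjoint supports, so $\|h\|^2+m^{-2p}\|A^ph\|^2\lesssim\delta^2V$. Now $j^s\le m^s+m^{s-2p}(2j+1)^{2p}$, and $\langle A^ph,\varphi_j\rangle=(2j+1)^p\langle h,\varphi_j\rangle$. Hence
$$|h|_s^2\le m^s\|h\|^2+m^{s-2p}\|A^ph\|^2\lesssim\delta^2m^sV,$$
which is at most $D$ for $c_0$ small.

The last claim is Assouad's argument [18]. On $I_l$, the function $f_\theta$ depends only on $\theta_l$. Let $\hat\theta_l$ be the value for which it is closer to $\hat f$ in $\mathbb L^2(I_l)$. Then
$$\|\hat f-f_\theta\|^2\ge\frac{\delta^2}4\sum_{l\in\Lambda}\|h_l\|^2\,\mathbf 1_{\hat\theta_l\ne\theta_l}.$$
By Pinsker's inequality, the probability of $\hat\theta_l\ne\theta_l$, averaged over $\theta$, is at least $(1-2^{-1/2})/2$. □

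**Proof of Theorem 3.1.** Let $\epsilon>0$ be a small constant. We make three choices of $(m,\Lambda,\delta)$. Each satisfies $\delta^2V\asymp\epsilon^2m^{-s}$, so the second condition in (4.9) holds, and Lemma 4.3 will give the lower bound $m^{-s}$.

*The private term for $k\ge1$.* Put $\bar s=s\wedge1$ and take
$$m=\lfloor N^{1/(s+2k+\bar s)}\rfloor,\qquad\Lambda=\{m+1,\dots,m+\lceil m^{\bar s}\rceil\},\qquad\delta=\epsilon/\sqrt N.$$
Then $V\asymp m^{2k+\bar s}$. Also $\delta\sum_\Lambda l^k\lesssim\epsilon m^{k+\bar s}/\sqrt N\le\epsilon$, because $\bar s\le s$. By (4.8), neighbours have divergence $O(\epsilon^2)$. Finally, $m^{-s}\asymp r_{k,s}(N)$.

*The private term for $k=0$.* Take
$$m=\lfloor(N/\log N)^{1/(s+1)}\rfloor,\qquad\Lambda=\{1,\dots,\lfloor\sqrt m\rfloor\},\qquad\delta=\epsilon/\sqrt N.$$
Then $V\asymp m\log N$ and $\delta|\Lambda|\le\epsilon$. Again (4.8) applies, and $m^{-s}\asymp r_{0,s}(N)$.

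*The non-private term.* As in [4], we perturb on a fixed bounded interval. Take
$$m=\lfloor n^{2/(2s+2k+1)}\rfloor,\qquad\Lambda=\mathbb N\cap[\sqrt m,2\sqrt m],\qquad\delta=\epsilon n^{-1/2}m^{-1/4}.$$
Then $V\asymp m^{k+1}$ and $\delta\sum_\Lambda l^k\lesssim\epsilon(m^{k+1/2}/n)^{1/2}\le\epsilon$. The cells lie in $[1,9]$, where $\mathcal Kf_\theta\ge\frac12\mathcal K(e^{-\cdot})$ is bounded away from zero. For neighbours, the divergence between the laws of $(Y_1,\dots,Y_n)$ is therefore at most a constant times $n\delta^2\|g_{m,l}\|^2\lesssim\epsilon^2$. The mechanism cannot increase it.

This proves the lower bound. The matching upper bounds are those of Section 2.1. □

**Proof of Theorem 3.2.** As in [9], the aim is to show that one mechanism cannot serve all resolution levels. Put $N'=N/\log^2N$. Let $\mathcal M$ be the set of powers of $4$ in $[N'^{1/(s_2+1)},N'^{1/(s_1+1)}]$, so that $|\mathcal M|\asymp\log N$.

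For $m\in\mathcal M$ and $1\le l<\sqrt m$, the functions $\psi_{m,l}(\tau)=m^{1/4}\psi(\sqrt m\,\tau-l)$ are orthogonal, with norm $\|\psi\|$. Each is supported in one block $\Delta_b=[2^{-b-1},2^{-b}]$ with $0\le b\le\log_2N$, and then $\sqrt m/l\le2^{b+1}$. For bounded $\gamma$,
$$\langle\gamma,g_{m,l}\rangle=m^{1/4}\int\gamma(\tau^2)\psi_{m,l}(\tau)\,d\tau.$$
By Bessel's inequality, the sum of $l^{-1}\langle\gamma,g_{m,l}\rangle^2$ over the pairs $(m,l)$ of block $b$ is at most
$$2^{b+1}\|\psi\|^2\int_{\Delta_b}\gamma(\tau^2)^2\,d\tau.$$
Apply this to the functions $\gamma_z$ of Lemma 4.2 for $Q_i$, integrate with respect to $\nu$, and sum over $i$. Each block contributes at most $4N\|\psi\|^2$. Hence
$$\sum_{m\in\mathcal M}\ \sum_{1\le l<\sqrt m}l^{-1}\,\mathcal I(g_{m,l})\lesssim N\log N.$$

So for some $m\in\mathcal M$ the inner sum is $O(N)$. Since $\sum_{l<\sqrt m}l^{-1}\asymp\log N$, Markov's inequality provides a set $\Lambda\subset[1,\sqrt m)$ such that
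$$\sum_{l\in\Lambda}l^{-1}\asymp\log N,\qquad\mathcal I(g_{m,l})\lesssim N/\log N\ \text{ for all }l\in\Lambda.$$
Define $s\in[s_1,s_2]$ by $m^{s+1}=N'$, and take $\delta=\epsilon\sqrt{\log N/N}$. Then $V\asymp m\log N$, $\delta^2V\asymp\epsilon^2m^{-s}$ and $\delta|\Lambda|\le\epsilon$. Neighbours have divergence at most $\delta^2\mathcal I(g_{m,l})\lesssim\epsilon^2$. Lemma 4.3 gives the lower bound $m^{-s}=N'^{-s/(s+1)}$ on $\mathcal F_s(D)$. □
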